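# The Size of Characteristic Structural Sets for Terminal and Structural Distinguishable Linear Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the positive structural information needed to learn Terminal and Structural Distinguishable Linear (TSDL) grammars. The class is taken as Sempere and Nagaraja define it, so the strings derived from one nonterminal need not all contain the same terminals. Their inference method does not identify this class, but we give one that does, with no claim of time efficiency. For every fixed number $\sigma\ge3$ of terminals, the optimal worst-case size of characteristic sets for grammars with $n$ nonterminals is $2^{\Theta(n^{\sigma-1})}$. For two terminals it is $O(n^4)$. The lower bound holds for every learner of the class, whatever its running time, and uses only left-linear grammars. With 16 nonterminals it is already doubly exponential in $\sigma$. The proof rests on a combination lock that is almost a permutation automaton.

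**Keywords:** Formal languages, grammatical inference, structural information, characteristic sets, lower bounds.

## 1 Introduction

Many methods for identification in the limit from positive data [Go67] merge states that share a context. Angluin [An82] used this idea for reversible languages, and Sakakibara [Sa92] for reversible context-free grammars presented by skeletons. Radhakrishnan and Nagaraja [RN87] allowed states with a common context to stay apart when their sets of terminals differ. Fernau replaced the set of terminals by an arbitrary finite distinguishing function, for strings [Fe03] and for trees [Fe07]. In his setting all the data leading to a state have the same function value, so a single example reveals it. For terminal sets this property is called *terminal completeness*.

Sempere and Nagaraja [SN98] defined TSDL grammars without terminal completeness. The set attached to a nonterminal is the union of the terminal sets of all its strings, and an example may reveal only part of it. They proposed a polynomial-time merging method, together with a characteristic set made of one short skeleton per nonterminal.

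On the negative side, de la Higuera [Hi97] proved that general linear grammars have no polynomial characteristic sets of positive and negative strings. Mousawi and Zilles [MZ25] relate positive characteristic sets to the tell-tale sets of Angluin [An80]. Kuriyama [Ku26] computes exponential sample sizes for particular learners equipped with a finite distinguishing morphism. These results do not give a lower bound for learning TSDL grammars from skeletons, and we know of no earlier one.

In this paper we show that the method of [SN98] can fail on the class defined there, and we determine how well any replacement can do. Let $\chi(n,\sigma)$ be the optimal worst-case size of characteristic sets for TSDL grammars with at most $n$ nonterminals over $\sigma$ terminals. We prove that $\chi(n,2)=O(n^4)$ and that, for $\sigma\ge3$ and $n\ge16$,

$$2^{\frac14 (n/14)^{\sigma-1}}\ \le\ \chi(n,\sigma)\ \le\ 4n^{2\sigma}(2\sigma)^{n^{\sigma-1}+2}.$$

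So the class is identifiable, but three terminals already require $2^{\Theta(n^2)}$ data. If negative skeletons are also supplied, polynomial data suffice by Gold's theorem on finite automata [Go78]. Our lower bound concerns learners of the whole class, or of its left-linear part. It does not apply to the terminal-complete subclass.

The upper bound combines a count of nonterminals with the product argument of conformance testing [Va73, Ch78]. The lower bound starts from Moore's combination lock [Mo56]. That lock merges computations at every wrong letter, whereas a TSDL grammar permits few merges. We build a lock that remains exponentially hard although almost all of its transitions are reversible.

Section 2 fixes the notation and Section 3 establishes two structural properties of the class. Section 4 gives the inference method and the upper bounds. Section 5 proves the lower bound, and Section 6 contains the conclusions.

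## 2 Basic definitions and notation

Let $\Sigma$ be an alphabet with $\sigma\ge2$ symbols. As in [SN98], every grammar $G=(N,\Sigma,P,S)$ is linear, with productions of the forms $A\to aB$, $A\to Ba$ and $A\to a$. We write $L(A)$ for the set of terminal strings derived from $A$, and $ter(w)$ for the set of symbols occurring in $w$. Further,
$$ter(A)=\bigcup_{w\in L(A)}ter(w).$$

**Definition 1 ([SN98]).** *A grammar is TSDL if it satisfies two conditions.*

1. *Strong backward determinism: every terminal string is the result of at most one derivation tree, counting trees rooted at all nonterminals.*
2. *If $B\neq C$ and $P$ contains both $A\to aB$ and $A\to aC$, or both $A\to Ba$ and $A\to Ca$, then $ter(B)\ne ter(C)$.*

Deleting useless nonterminals preserves both conditions. We therefore assume that grammars are *reduced*, that is, have no useless nonterminals.

A *skeleton* is a derivation tree with its internal labels erased. We read it from the deepest internal node to the root, as a word over $\Sigma\times\{\bullet,L,R\}$.

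**Definition 2.** *The automaton of $G$ has the states $N\cup\{\iota\}$, the initial state $\iota$ and the final state $S$. The productions $A\to a$, $A\to aB$ and $A\to Ba$ give, respectively, the transitions*
$$\iota\xrightarrow{(a,\bullet)}A,\qquad B\xrightarrow{(a,L)}A,\qquad B\xrightarrow{(a,R)}A.$$

This automaton accepts the set $Sk(G)$ of skeletons of $G$. A *subskeleton* is a nonempty word that labels a path from $\iota$. Equivalently, it is a nonempty prefix of a member of $Sk(G)$. It is *unary* if its result is a power of one terminal. The *size* $\|SK\|$ of a set of skeletons is the sum of their lengths, which is their total number of internal nodes.

Condition 2 says that different nonterminals entering one state by one letter have different $ter$ sets. Also, $ter$ never decreases along a transition.

**Definition 3.** *A learner is any map from finite sequences of skeletons to grammars. It identifies $G$ if, on every infinite sequence whose range is $Sk(G)$, all but finitely many of its outputs generate $L(G)$.*

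*A finite set $C\subseteq Sk(G)$ is characteristic for $G$ and the learner if the output generates $L(G)$ on every finite sequence of skeletons of $G$ that includes all of $C$.*

Stability under further correct examples is the usual requirement [Hi97]. It is also the property used in [SN98] to deduce convergence. Definition 3 asks neither for computability nor for convergence to a single grammar, which strengthens the lower bound. The learner of Section 4 has both properties.

**Definition 4.** *$\chi(n,\sigma)$ is the least $s$ for which some learner identifies all TSDL grammars over $\Sigma$ and has a characteristic set of size at most $s$ for each one with at most $n$ nonterminals.*

## 3 Structural properties of TSDL grammars

We first show why a new inference method is needed.

*Example 1.* Consider the grammar
$$S\to Bb\mid Cb,\qquad C\to Ba\mid b,\qquad B\to a.$$
The sets $L(B)=\{a\}$, $L(C)=\{aa,b\}$ and $L(S)=\{ab,aab,bb\}$ are disjoint, and each string has one derivation. Also $ter(B)\ne ter(C)$. So the grammar is TSDL.

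The method of [SN98] merges nodes with equal frontiers. It also merges nodes that have the same structural context and whose frontiers contain the same terminals. Give it all three skeletons. The second rule merges the nodes with frontiers $a$ and $aa$ just below the roots of $ab$ and $aab$. The first rule merges the two nodes with frontier $a$. The output then contains productions $S\to Xb$ and $X\to Xa\mid a$, so it generates $aaab$.

There are no further examples to present. Hence Theorem 1 of [SN98] does not hold as stated.

**Lemma 1.** *A reduced grammar is strongly backward deterministic if and only if its automaton is deterministic and different subskeletons have different results.*

*Proof.* Derivation trees rooted at $A$ correspond bijectively to paths from $\iota$ to $A$. So strong backward determinism says that the map from nonempty paths starting at $\iota$ to their results is injective. This map factors through the set of subskeletons, and the first factor is onto. It is therefore injective exactly when both factors are. Since every state is reachable, the first factor is injective exactly when the automaton is deterministic. □

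**Definition 5.** *A reduced grammar $H$ is admissible if its automaton is deterministic and it satisfies condition 2 of Definition 1.*

We write $\delta_H$ for the partial transition function and abbreviate $\delta_H(\iota,u)$ to $\delta_H(u)$. Every TSDL grammar is admissible. Admissibility is decidable, since the $ter$ sets can be computed by graph reachability.

In a reversible grammar a context determines a nonterminal. The next lemma bounds the number of possibilities in an admissible grammar.

**Lemma 2.** *Let $H$ be admissible with axiom $S$, let $v$ be a word of length $d$, and let $T\subseteq\Sigma$. At most $(d+1)^{\sigma-|T|}$ nonterminals $B$ satisfy $T\subseteq ter(B)$ and $\delta_H(B,v)=S$.*

*Proof.* Let $B=B_0,B_1,\dots,B_d=S$ be the path labelled $v$. It gives a chain
$$T\subseteq ter(B_0)\subseteq\dots\subseteq ter(B_d)=ter(S).$$
By condition 2, $B_{i-1}$ is determined by $B_i$, the $i$th letter of $v$ and $ter(B_{i-1})$. Hence the chain determines $B$. The chain is in turn determined by the first index in $\{0,\dots,d\}$ at which each symbol of $ter(S)\setminus T$ appears. □

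## 4 Inference method

Fix an effective enumeration of the admissible grammars over $\Sigma$, up to renaming, by nondecreasing number of nonterminals. The method in Figure 1 follows the minimal language strategy, familiar from [An80].

> **Input:** A nonempty finite set $SK$ of skeletons.
>
> **Output:** An admissible grammar $H$ with $SK\subseteq Sk(H)$.
>
> **Method:**
>
> (1) List the admissible grammars $H$ that have at most $\|SK\|$ nonterminals and satisfy $SK\subseteq Sk(H)$. Call them *candidates*.
>
> (2) Output the first candidate whose skeleton set is minimal under inclusion among those of the candidates.
>
> **endMethod**

**Fig. 1.** An inference method for TSDL grammars.

The grammar with one nonterminal and all possible productions is always a candidate. Step (2) is effective because skeleton sets are regular.

### 4.1 Convergence and identification in the limit

Let $G$ be a TSDL grammar with $n$ nonterminals. For each nonterminal $A$, fix a shortest word $v_A$ leading from $A$ to $S$. Then $|v_A|\le n-1$, and $v_S$ is empty. The *completion* of a subskeleton $u$ is
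$$\hat u=u\,v_{\delta_G(u)}\in Sk(G).$$

We define a set $U(G)$ of subskeletons of $G$.

- If $\sigma\ge3$, it consists of the subskeletons of length at most $n^\sigma+1$ in which at most $n^{\sigma-1}+1$ letters follow the longest unary prefix.
- If $\sigma=2$, fix a shortest non-unary subskeleton $u_A$ leading to $A$, whenever one exists. Then $U(G)$ consists of all subskeletons of the forms $u_A$, $u_Ax$ and $u'x$. Here $x$ is a letter, and $u'$ is empty or is unary of length at most $n^2$.

Put $C(G)=\{\hat u: u\in U(G)\}$. Every nonterminal is reached by some member of $U(G)$, so it labels a node in the derivation tree of some member of $C(G)$. Hence $\|C(G)\|\ge n$.

**Lemma 3.** *If $H$ is admissible and $C(G)\subseteq Sk(H)$, then $Sk(G)\subseteq Sk(H)$.*

*Proof.* Call a subskeleton $u$ of $G$ *good* if $\hat u\in Sk(H)$, and *bad* otherwise. All members of $U(G)$ are good. Every skeleton is its own completion, so it suffices to show that no subskeleton is bad.

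Suppose that $u$ is a shortest bad subskeleton, and let $d=|u|$. For $1\le i<d$, its prefix $u_i$ of length $i$ is good. So the pair
$$(A_i,B_i)=(\delta_G(u_i),\delta_H(u_i))$$
is defined, and $v_{A_i}$ leads from $B_i$ to the axiom of $H$.

These pairs are all different. Otherwise, deleting the factor between two equal pairs would give a shorter bad subskeleton. Applying Lemma 2 to each of the $n$ words $v_A$, we obtain for every $T\subseteq\Sigma$
$$|\{i: 1\le i<d,\ T\subseteq ter(B_i)\}|\le n^{\sigma-|T|+1}.\tag{1}$$

Let $a$ be the terminal in the first letter of $u$. It belongs to every $ter(B_i)$, so (1) gives $d\le n^\sigma+1$. Let $p$ be the length of the longest unary prefix of $u$. If $p<d$, the next letter carries a terminal $b\ne a$, and $\{a,b\}\subseteq ter(B_i)$ for $p<i<d$. So (1) gives $d-p\le n^{\sigma-1}+1$. For $\sigma\ge3$ this puts $u$ in $U(G)$, a contradiction.

Now let $\sigma=2$, and write $u=u'x$ with $x$ a letter. We know that $|u'|\le n^2$. If $u'$ is empty or unary, then again $u\in U(G)$.

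Otherwise let $A=\delta_G(u')$. Both $u'$ and $u_A$ are good and non-unary. Lemma 2 with $v=v_A$ and $T=\Sigma$ gives $\delta_H(u')=\delta_H(u_A)$. Since $u_Ax\in U(G)$ is good, so is $u'x$, a contradiction. □

Suppose now that $C(G)\subseteq SK\subseteq Sk(G)$. Then $G$ is a candidate, and by Lemma 3 the skeleton set of every candidate contains $Sk(G)$. The output is therefore the first grammar $G^*$ in the enumeration with $Sk(G^*)=Sk(G)$. This grammar does not depend on $SK$. It has the same subskeletons as $G$, so it is TSDL by Lemma 1.

### 4.2 Size of the characteristic sets

By Lemma 1, $G$ has at most $\sigma$ unary subskeletons of each length. Each later letter can be chosen in at most $2\sigma$ ways. For $\sigma\ge3$ this gives
$$|U(G)|\le\sigma(n^\sigma+1)\sum_{i=0}^{n^{\sigma-1}+1}(2\sigma)^i\le(n^\sigma+1)(2\sigma)^{n^{\sigma-1}+2}.$$
Every completion has length at most $n^\sigma+n\le 2n^\sigma$.

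For $\sigma=2$ we have $|u_A|\le2n$. Indeed, by minimality no nonterminal is reached twice by the unary prefixes of $u_A$, or twice by its non-unary prefixes. So $C(G)$ consists of $O(n^2)$ skeletons of length $O(n^2)$.

We have proved the following theorem.

**Theorem 1.** *On every presentation of the skeletons of a TSDL grammar $G$ with $n$ nonterminals, the method of Figure 1 converges to a TSDL grammar with the same skeletons. The set $C(G)$ is characteristic. Its size is $O(n^4)$ if $\sigma=2$, and at most $4n^{2\sigma}(2\sigma)^{n^{\sigma-1}+2}$ if $\sigma\ge3$.*

## 5 A lower bound for every inference method

We construct one target grammar and many rival TSDL grammars. Each rival generates a proper subset of the target language, and no example excludes two rivals.

The count (1) shows the difficulty. There is room for about $n^{\sigma-1}$ states whose $ter$ set is $\{a,b\}$, and we want a lock of this size. When two computations merge, one of them must come from a state with a larger $ter$ set. There are only about $n^{\sigma-2}$ such states. So most wrong letters must be handled without a merge.

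### 5.1 An almost reversible combination lock

Let $m,k\ge1$ satisfy $2^k\ge2m$, and fix different *addresses* $\alpha_1,\dots,\alpha_{2m}\in\{a,b\}^k$. A *key* is a tuple $\kappa=(\kappa_1,\dots,\kappa_m)$ of words in $\{a,b\}^k$. There are $2^{km}$ keys.

Put $\kappa_h=a^k$ for $m<h\le2m$. The *password* of level $h\in\{1,\dots,2m\}$ is $w_h=\alpha_h\kappa_h$.

Let $1\le t\le2k$ and $x\in\{a,b\}$. Call a level $h\ge1$ *wrong* for $(t,x)$ if the $t$th letter of $w_h$ is not $x$. Define a map $f_{t,x}$ on $\{0,\dots,2m\}$ as follows:

- it fixes $0$ and every level that is not wrong;
- it sends the lowest wrong level, if there is one, to $0$;
- it sends every other wrong level to the nearest wrong level below it.

Thus $f_{t,x}(h)\le h$, and **$f_{t,x}$ is injective on $\{1,\dots,2m\}$**.

**Definition 6.** *The ladder with key $\kappa$ starts at level 1 and works in rounds. In a round with input $X=x_1\cdots x_{2k}\in\{a,b\}^{2k}$, it applies $f_{t,x_t}$ twice to the current level, for $t=1,\dots,2k$ in order. It then adds 1, unless the level is 0. On reaching $2m+1$ the ladder opens and stops.*

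**Lemma 4.** *Every ladder is opened by some sequence of inputs. No sequence opens two ladders with different keys, even at different rounds.*

*Proof.* Consider a round that starts at a level $h\ge1$. If $X=w_h$, all the maps fix $h$, and the round ends at $h+1$. In particular, $w_1,\dots,w_{2m}$ opens the ladder.

If $X\ne w_h$, let $t$ be the first position at which they differ. The level is still $h$ when position $t$ is reached. The map $f_{t,x_t}$ takes a wrong level to $0$ or to a lower wrong level. So its two applications give $0$ or a level at most $h-2$. The later maps do not increase the level. Hence the round ends at $0$ or at a level at most $h-1$.

Now run the ladders with keys $\kappa\ne\kappa'$ on the same sequence, and choose $i\le m$ with $\kappa_i\ne\kappa_i'$. We claim that their levels $h,h'$ between rounds satisfy
$$h+h'\le2i\tag{2}$$
for as long as both lie in $\{1,\dots,2m\}$.

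This holds at the start. If the input differs from the current password of one ladder, that ladder loses at least one level and the other gains at most one. So the sum does not increase.

If the input equals both passwords, their addresses agree and $h=h'$. Then (2) gives $h\le i$, and $\kappa_i\ne\kappa'_i$ gives $h\ne i$. The new sum is $2h+2\le2i$. This proves the claim.

Suppose that the sequence opens one of the ladders, and consider the first round after which a level lies outside $\{1,\dots,2m\}$. Before this round both levels are at most $2m-1$, by (2). So neither ladder opens in this round, and one of them falls to $0$. It stays there and never opens. □

The lemma has a consequence that does not involve grammars.

**Corollary 1.** *For infinitely many $M$ there are $2^{(M-1)/4}$ deterministic automata over $\{a,b\}$ with nonempty, pairwise disjoint languages, such that each has $M$ states, each letter acts injectively where it is defined, and only $O(\log M)$ transitions are undefined.*

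*Proof.* Take $2m=2^k$ and $M=4km+1$. For each key, use the states $(t,h)$ with $0\le t<2k$ and $1\le h\le2m$, together with a final state $(0,2m+1)$. The initial state is $(0,1)$.

Let $1\le t\le 2k$ and $1\le h\le 2m$, and suppose that $h'=f_{t,x}(f_{t,x}(h))\ne0$. Then $x$ leads from $(t-1,h)$ to $(t,h')$ if $t<2k$, and to $(0,h'+1)$ if $t=2k$. All other transitions are undefined, and there are at most $8k+2$ of them. Injectivity follows from that of the maps $f_{t,x}$. The statement about the languages is Lemma 4. □

If no transition is undefined, such a family has at most $M$ members. In that case the automata are permutation automata, and a random walk has the uniform stationary distribution on the orbit of the initial state. Every nonempty language then has Cesàro density at least $1/M$.

### 5.2 The target grammar and its rivals

From now on all grammars are left-linear, with productions $A\to Bx$ and $A\to x$. We write these as transitions $B\xrightarrow{x}A$ and $\iota\xrightarrow{x}A$. A left-linear skeleton is determined by its result. By Lemma 1, a deterministic automaton therefore gives a strongly backward deterministic grammar.

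Let $\sigma\ge3$, fix two terminals $a,b$, and put $\Gamma=\Sigma\setminus\{a,b\}$. Let $\ell\ge2$ be even.

**The target.** The grammar $G_\ell$ has the nonterminals $e_t,r_t,s_t,z_t$ for $0\le t\le\ell$, and $r_t^a,r_t^b$ for $1\le t\le\ell$. There are $6\ell+4$ of them, and the axiom is $e_\ell$. For $x\in\{a,b\}$, $c\in\Gamma$ and all indices in range, the transitions are

$$\iota\xrightarrow{a}e_0,\qquad e_t\xrightarrow{a}e_{t+1},$$

$$e_0\xrightarrow{b}r_0,\qquad r_{t-1}\xrightarrow{x}r_t^x\xrightarrow{x}r_t,\qquad r_\ell\xrightarrow{a}e_0,$$

$$\iota\xrightarrow{c}s_0,\qquad s_t\xrightarrow{a}s_{t+1},\qquad s_t\xrightarrow{b}z_t,\qquad z_t\xrightarrow{a}z_t,\qquad z_t\xrightarrow{b}e_t.$$

The automaton is deterministic, and no two nonterminals enter one state by one letter. So $G_\ell$ is TSDL. The strings of $L(G_\ell)$ that begin with $a$ are exactly
$$a\,\rho(X_1)\cdots\rho(X_p)\,a^\ell\qquad(p\ge0,\ X_i\in\{a,b\}^\ell),\tag{3}$$
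where $\rho(x_1\cdots x_\ell)=b\,x_1x_1\cdots x_\ell x_\ell\,a$.

In a rival, each factor $\rho(X)$ will perform one round of a ladder. The strings that begin in $\Gamma$ will supply the terminals that allow the many copies of $e_0$ to merge on their way to the axiom.

**The rivals.** Let $J=\ell^{\sigma-3}$. We use $J$ ladders with $m=k=\ell/2$, so that each has $\ell$ levels and passwords of length $\ell$. Let $K$ be a $J$-tuple of keys, and let $f^j_{t,x}$ denote the maps of the $j$th ladder. The number of tuples $K$ is
$$2^{J\ell^2/4}=2^{\ell^{\sigma-1}/4}.\tag{4}$$

Let $Y_t=\{0,\dots,\ell-t\}^\Gamma$. For a vector $y$, put
$$Z(y)=\{c\in\Gamma:y(c)=0\},\qquad y^-(c)=\max(y(c)-1,0).$$

Fix $c_0\in\Gamma$ and number the vectors of $\{1,\dots,\ell\}^{\Gamma\setminus\{c_0\}}$ from $1$ to $J$. When $\sigma=3$, the only such vector is the empty one. For $0\le h\le\ell$, let $\langle h,j\rangle\in Y_0$ be the $j$th vector extended by the value $h$ at $c_0$. The vectors of $Y_0$ without a zero coordinate are exactly the $\langle h,j\rangle$ with $h\ge1$. Also $Z(\langle0,j\rangle)=\{c_0\}$.

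The nonterminals of the rival $H_K$ are indexed copies of those of $G_\ell$:

- $e_t[y]$, for $y\in Y_t$;
- $r_t[y]$ and $r^x_t[y]$, for $y\in Y_0$;
- $s_t[c]$, for $c\in\Gamma$;
- $z_t[c,y]$, for $c\in\Gamma$ and $y\in Y_t$ with $y(c)=0$.

The axiom is $e_\ell[\mathbf 0]$, which is the only copy of $e_\ell$. The transitions are the following.

**(T1)** $\iota\xrightarrow{a}e_0[\langle1,1\rangle]$, $\quad e_t[y]\xrightarrow{a}e_{t+1}[y^-]$, $\quad e_0[y]\xrightarrow{b}r_0[y]$.

**(T2)** $\iota\xrightarrow{c}s_0[c]$, $\quad s_t[c]\xrightarrow{a}s_{t+1}[c]$, $\quad s_t[c]\xrightarrow{b}z_t[c,\mathbf 0]$, $\quad z_t[c,y]\xrightarrow{b}e_t[y]$. For each $t$ and $c$, the letter $a$ permutes the states $z_t[c,y]$ in a single cycle.

**(T3)** If $Z(y)\neq\emptyset$, then $r_{t-1}[y]\xrightarrow{x}r^x_t[y]\xrightarrow{x}r_t[y]$ and $r_\ell[y]\xrightarrow{a}e_0[y]$.

**(T4)** If $h\ge1$ and $h'=f^j_{t,x}(h)$, then
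$$r_{t-1}[\langle h,j\rangle]\xrightarrow{x}r^x_t[\langle h',j\rangle],\qquad r^x_t[\langle h,j\rangle]\xrightarrow{x}r_t[\langle h',j\rangle].$$

**(T5)** $r_\ell[\langle h,j\rangle]\xrightarrow{a}e_0[\langle h+1,j\rangle]$ for $1\le h<\ell$, and $r_\ell[\langle\ell,j\rangle]\xrightarrow{a}e_0[\langle1,j+1\rangle]$ for $j<J$.

The state $r_\ell[\langle\ell,J\rangle]$ has no outgoing transition. Useless nonterminals are deleted at the end, which changes neither the language nor the remaining $ter$ sets.

**Lemma 5.** *Every $H_K$ is a TSDL grammar.*

*Proof.* The automaton is deterministic, so only condition 2 needs proof.

Give $e_t[y]$, $r_t[y]$ and $r_t^x[y]$ the *label* $Z(y)$. Give $s_t[c]$ and $z_t[c,y]$ the label $\{c\}$. We claim that the label of every nonterminal $B$ equals $ter(B)\cap\Gamma$.

A symbol $c\in\Gamma$ occurs only on the transition into $s_0[c]$, and labels never decrease along (T1)–(T5). Hence $ter(B)\cap\Gamma$ is contained in the label.

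Conversely, every $s_t[c]$ and every $z_t[c,y]$ is reachable from $s_0[c]$. So is every $e_t[y]$ with $c\in Z(y)$, by (T2). So are $r_t[y]$ and $r^x_t[y]$ with $c\in Z(y)$, by (T1) and (T3). This proves the claim.

It remains to show that different nonterminals entering one state by one letter have different labels. By inspection of (T1)–(T5) and the injectivity of $f^j_{t,x}$ on positive levels, such nonterminals occur only in three cases.

1. The state $e_{t+1}[y']$ is entered by $a$ from the states $e_t[y]$ with $y^-=y'$. The label determines $y$, since $y(c)=0$ on $Z(y)$ and $y(c)=y'(c)+1$ elsewhere.
2. The state $e_t[y]$ is entered by $b$ from the states $z_t[c,y]$ with $c\in Z(y)$. Their labels $\{c\}$ are different.
3. A state $r_t^x[\langle0,j\rangle]$ or $r_t[\langle0,j\rangle]$, with $t\ge1$, is entered by $x$ from one state under (T3) and from at most one state under (T4). Their labels are $\{c_0\}$ and $\emptyset$. □

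**Lemma 6.** *$L(H_K)\subseteq L(G_\ell)$ for every $K$. The sets $L(G_\ell)\setminus L(H_K)$ are nonempty and pairwise disjoint.*

*Proof.* We work with $H_K$ before useless nonterminals are deleted. Erasing the bracketed indices maps its transitions to transitions of $G_\ell$, and its axiom to $e_\ell$. This proves the inclusion.

Conversely, every transition of $G_\ell$ can be followed from every copy of its source, with one exception: the $a$-transition from $r_\ell[\langle\ell,J\rangle]$ is missing. The axiom has only one copy. So a string of $L(G_\ell)$ is rejected by $H_K$ exactly when it needs the missing transition.

A string that begins in $\Gamma$ visits only nonterminals with nonempty labels, so it is accepted.

Consider a string of the form (3). Its first letter leads to $e_0[\langle1,1\rangle]$. From $e_0[\langle h,j\rangle]$, the factor $\rho(X)$ performs the round with input $X$ of ladder $j$ at level $h$. If the level becomes $0$, the index stays $\langle0,j\rangle$ in all later rounds and the string is accepted. If a ladder $j<J$ opens, the next round starts at level 1 of ladder $j+1$. Opening ladder $J$ requires the missing transition.

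Thus the string is rejected exactly when $X_1,\dots,X_p$ opens all $J$ ladders in succession. By Lemma 4, such a sequence exists.

Suppose that one string is rejected by both $H_K$ and $H_{K'}$, with $K\ne K'$. Let $j$ be the first position at which their keys differ. The earlier ladders are identical, so both computations start ladder $j$ at the same round. The remaining inputs then open two ladders with different keys, contrary to Lemma 4. □

### 5.3 Complexity analysis

The last step is Angluin's tell-tale argument [An80].

**Theorem 2.** *Let $\sigma\ge3$ and let $\ell\ge2$ be even. For every learner that identifies all left-linear TSDL grammars over $\Sigma$, every characteristic set for $G_\ell$ contains at least $2^{\ell^{\sigma-1}/4}$ skeletons.*

*Proof.* Suppose that a characteristic set $C$ has fewer members. By Lemma 6, each member lies outside $Sk(H_K)$ for at most one $K$. By (4), some $K$ satisfies $C\subseteq Sk(H_K)\subseteq Sk(G_\ell)$.

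Present $Sk(H_K)$ to the learner. Every sufficiently long initial segment includes $C$ and consists of skeletons of $G_\ell$. So all late outputs generate $L(G_\ell)$, which differs from $L(H_K)$. The learner fails to identify $H_K$, although $H_K$ is a left-linear TSDL grammar by Lemma 5. □

The bound counts skeletons, so longer examples do not help. For fixed $\sigma$ the rivals have $O(\ell^{\sigma-1})$ nonterminals, so the argument involves only grammars of size polynomial in that of the target.

**Theorem 3.** *For all $\sigma\ge3$ and $n\ge16$,*
$$2^{\frac14(n/14)^{\sigma-1}}\le\chi(n,\sigma)\le4n^{2\sigma}(2\sigma)^{n^{\sigma-1}+2}.$$
*In particular, $\chi(n,\sigma)=2^{\Theta(n^{\sigma-1})}$ for each fixed $\sigma\ge3$, and $\chi(n,\sigma)=2^{2^{\Theta(\sigma)}}$ for each fixed $n\ge16$. For two terminals, $\chi(n,2)=O(n^4)$.*

*Proof.* The upper bounds are Theorem 1. For the lower bound, let $\ell$ be the largest even number with $6\ell+4\le n$. Then $\ell\ge2$ and $n\le6\ell+15\le14\ell$. Now apply Theorem 2. □

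*Example 2.* The grammar $G_2$ has 16 nonterminals and $\sigma+22$ productions. For any learner of the class, a characteristic set for $G_2$ needs at least $2^{2^{\sigma-3}}$ skeletons. Over ten terminals, this is a grammar with 32 productions that needs at least $2^{128}$ examples.

## 6 Conclusions and future work

TSDL grammars can be identified from positive skeletons without assuming terminal completeness. Over two terminals, characteristic sets of polynomial size suffice. Over every fixed larger alphabet, the optimal size is $2^{\Theta(n^{\sigma-1})}$. So no modification of the method of [SN98] can both identify the whole class and keep polynomial characteristic sets.

Three questions remain. The constants in the exponents of Theorem 3 do not match. Our method searches exhaustively, and we have not determined whether polynomial time and polynomial data can be achieved together over two terminals. Finally, we do not know whether Corollary 1 holds with $2^{\Omega(M)}$ automata when the number of undefined transitions is constant.
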